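# ON ALMOST SURE HADAMARD EXPANSIONS FOR RESIDUAL EMPIRICAL PROCESSES IN LINEAR MODELS WITH SMALL LEVERAGES

Claude

*Autonomous unpublished manuscript*

In a linear model with a fixed number of nonrandom regressors, let $h_n$ be the largest leverage and $v_n$ the least squares variance factor of a contrast. Let the i.i.d. errors have a positive, uniformly continuous density and a moment of some positive order. If $h_n\log\log(1/v_n)\to0$, the weighted residual empirical process of a fit with a bounded monotone score has an almost sure linear expansion and obeys a compact law of the iterated logarithm. No relation between the eigenvalues of the design is needed. Ordinary Hadamard differentiability then yields almost sure expansions of functionals, and exact laws follow for M-estimators, bounded-score rank estimators and regression quantiles. The moment condition cannot be dropped, and boundedness of $h_n\log\log(1/v_n)$ is not enough.

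*AMS Subject Classifications:* 62F35, 62G30, 62J05, 60F15.

*Key words and phrases:* asymptotic linearity, Hadamard differentiability, law of the iterated logarithm, leverage, rank estimation, residual empirical process.

## 1. INTRODUCTION

The von Mises method separates $T(F_n)-T(F)$ into a linear term and a remainder. Hadamard differentiability of $T$ makes the remainder $o_P(n^{-1/2})$ (Reeds [15], Fernholz [3]). Ren and Sen [16] brought this method to the linear model

$$Y_i=x_i'\beta+e_i,\qquad i\ge1,\tag{1.1}$$

where the $x_i\in R^p$ are nonrandom and the $e_i$ are i.i.d. with distribution function (d.f.) $F$ and density $f$. For a contrast $a'\beta$, $a\ne0$, put

$$S_n=\sum_{i\le n}x_ix_i',\quad h_n=\max_{i\le n}x_i'S_n^{-1}x_i,\quad d_{ni}=a'S_n^{-1}x_i,\quad v_n=a'S_n^{-1}a.\tag{1.2}$$

The basic object is the weighted empirical process of the residuals at $\beta+b$,

$$W_n(y,b)=\sum_{i\le n}d_{ni}[I(e_i-x_i'b\le y)-F(y)].$$

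When $h_n\to0$, the linearity relation

$$W_n(y,b)=W_n(y,0)+f(y)\,a'b+o_P(v_n^{1/2})\tag{1.3}$$

holds uniformly on each ellipsoid $b'S_nb\le K^2$ (see Jurečková [8] and Koul [12]). For $p=1$ and $h_n=O(1/n)$, Ren and Sen proved the corresponding expansion of Hadamard differentiable functionals, in probability. They remarked that a law of the iterated logarithm (LIL) or an almost sure (a.s.) representation might call for a stricter kind of differentiability.

For an unweighted sample it is well known that Finkelstein's theorem [4] supplies the compactness needed. Regression presents a further obstacle. The ellipsoid must be enlarged until it contains $\hat\beta_n-\beta$ for all large $n$. The radius required depends on the best estimated directions, while the accuracy wanted in (1.3) depends on $v_n$. If the eigenvalues of $S_n$ grow at unrelated speeds, there may be no radius that serves both purposes (Remark 1).

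The sequential and a.s. results for robust estimators known to us accordingly concern one regressor or restrict the growth of the design. See Ghosh and Sen [5], Jurečková and Sen [9], Babu [1], He and Shao [6] and Wu [20]. Theorem 3 of [20], for instance, requires all eigenvalues of $S_n$ to be of order $n$. For least squares, which is linear in the errors, each contrast can be treated at its own speed. Lai, Robbins and Wei [13] did this for strong consistency, and Lai and Wei [14] for the LIL. Chen, Hu and Ying [2] studied the consistency question in generalized linear models.

We develop such a theory for residual empirical processes and robust estimators. Suppose that $f$ is positive and uniformly continuous, that $E|e_1|^\alpha<\infty$ for some $\alpha>0$, and that $h_n\log\log(1/v_n)\to0$. We prove (1.3) at $b=\hat\beta_n-\beta$, with a.s. remainder $o((v_n\log\log(1/v_n))^{1/2})$. It holds simultaneously for all estimators with bounded, centered, monotone scores whose slopes are bounded below, so the score may depend on the data. We deduce a compact LIL, the a.s. Hadamard expansion, and

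$$\limsup_{n\to\infty}\frac{\pm a'(\hat\beta_n-\beta)}{(2v_n\log\log(1/v_n))^{1/2}}=\sigma\quad\text{a.s.}\tag{1.4}$$

for M- and R-estimators with bounded monotone scores, where $\sigma^2v_n$ is the asymptotic variance. For the same errors, $h_n\to0$ alone gives an invariance principle covering all future sample sizes. The main idea is to replace the ellipsoid by constraints imposed at a tree of earlier sample sizes.

Section 2 contains the definitions. Section 3 states the results and derives them from one inequality, Theorem 3.1, which is proved in Section 4. Section 5 shows that the moment condition is necessary.

## 2. PRELIMINARY NOTIONS

Only sample sizes with $S_n$ nonsingular are considered. Write $|b|_n=(b'S_nb)^{1/2}$ and $h_m^*=\sup_{n\ge m}h_n$. Finite sequences are extended by zeros, and $\|\cdot\|$ is the $\ell^2$ norm. Let $\mathbb D$ be the space of bounded right continuous functions on $R$ with left limits, with norm $\|\cdot\|_\infty$. Let $\mathbb D_0$ consist of the continuous functions vanishing at $\pm\infty$. Lower bounds for probabilities refer to inner probability where necessary.

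DEFINITION. A *weight system* consists of vectors $w_n=(w_{n1},\dots,w_{nn})$ and nonincreasing numbers $v_n>0$ such that, for $k\le n$,

$$\|w_n\|^2\le v_n,\qquad \|w_n-w_k\|^2\le v_k-v_n,\qquad \max_iw_{ni}^2\le h_nv_n.\tag{2.1}$$

The *contrast weights* $d_n$ in (1.2) form a weight system, by the identity $\langle d_k,d_n\rangle=v_n$ familiar from least squares theory. So do their positive and negative parts $d_n^\pm$, with the same $v_n$. Another example is $w_{ni}=v_n=1/n$, since $h_n\ge1/n$.

For contrast weights, $h_n\to0$ implies $v_n\to0$ and $v_n/v_{n-1}\to1$. Indeed $\operatorname{tr}(S_kS_n^{-1})\le kh_n$ and $S_{n-1}\ge(1-h_n)S_n$.

For any weight system put

$$W_n(y,b)=\sum_iw_{ni}[I(e_i-x_i'b\le y)-F(y)],\qquad W_n=W_n(\cdot,0),$$

$$\Delta_n(y,b)=W_n(y,b)-W_n(y)-f(y)\sum_iw_{ni}x_i'b,$$

$$\ell_n=\log\log(1/v_n),\qquad \omega_n=(2v_n\ell_n)^{1/2}.$$

We use the following assumptions.

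(A1) $h_n\to0$.

(A2) $v_n\to0$ and $h_n\ell_n\to0$.

(B1) $F$ has a positive, uniformly continuous density $f$. In particular $f\in\mathbb D_0$.

(B2) $E|e_1|^\alpha<\infty$ for some $\alpha>0$.

Condition (B1) is that of [16]. Condition (A2) is of Kolmogorov's type, and it holds for every contrast if $h_n\log n\to0$.

DEFINITION. A *score* is a nondecreasing $\psi:R\to[-1,1]$. A vector $b$ is a *$\psi$-root at time $n$* if, with $r_i=e_i-x_i'b$,

$$\sum_{i\le n}x_i\psi_i=0\quad\text{for some }\psi_i\in[\psi(r_i-),\psi(r_i+)].\tag{2.2}$$

Thus $\beta+b$ is an M-estimator for the convex loss with derivative $\psi$. For $g>0$, let $\Psi_g$ be the class of scores with

$$\int\psi\,dF=0,\qquad \gamma(\psi):=\int f\,d\psi\ge g.$$

Under (B1) every nonconstant centered score lies in some $\Psi_g$. We fix $g$ and let $\mathcal R_n$ be the set of all roots at time $n$ of all members of $\Psi_g$.

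For $\psi\in\Psi_g$ the measure $d\psi$ has mass at most 2, and

$$\psi(r-)=-\int[I(r\le y)-F(y)]\,d\psi(y).\tag{2.3}$$

The same formula with $I(r<y)$ gives $\psi(r+)$. As in [12, 16], this makes an M-process a linear functional of an empirical process. Define

$$\Lambda_\psi(V)=-\gamma(\psi)^{-1}\int V\,d\psi,\qquad V\in\mathbb D.$$

For $\chi\in L^2(F)$ of mean zero let $V_\chi(y)=\int_{-\infty}^y\chi\,dF$. Finkelstein's set is $\mathcal K=\{V_\chi:\int\chi^2dF\le1\}$. For $\xi$ of bounded variation, $-\int V_\chi\,d\xi=\int\chi\xi\,dF$.

DEFINITION. Let $T$ be a real functional defined at $F$ and at the weighted empirical d.f.'s. It is *Hadamard differentiable* at $F$ if there is a continuous linear $T'$ on $\mathbb D$ such that

$$[T(F+\epsilon_nV_n)-T(F)]/\epsilon_n\to T'(V)$$

whenever $\epsilon_n\to0+$, $V_n\to V\in\mathbb D_0$ and the left side is defined.

Only continuous limit directions are used, so this is implied by the assumption in [16]. The *influence function* is the centered element $\mathrm{IC}$ of $L^2(F)$ with $T'(V_\chi)=\int\mathrm{IC}\,\chi\,dF$.

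## 3. MAIN RESULTS

**THEOREM 3.1.** Assume (B1) and (B2), and fix $p$, $g$ and $K\ge1$. There is a constant $C$, and for each $\eta>0$ there are $\theta>0$, an integer $J$ and a compact set $\mathcal C\subset\mathbb D_0$, none depending on the design or the weight system, with the following property.

If $t\ge1$ and $th_m^*\le\theta$, then with probability at least $1-e^{-t}$ both statements below hold for all $n\ge m$.

(a) If $b\in\mathcal R_n$ or $|b|_n\le K\sqrt t$, then

$$\sum_i|w_{ni}x_i'b|\le C\sqrt{tv_m},\qquad \|\Delta_n(\cdot,b)\|_\infty\le\eta\sqrt{tv_m}.$$

(b) The function $W_n/\sqrt{tv_m}$ is within $\eta$ of $\mathcal C$. It is also within $\eta$ of $W_k/\sqrt{tv_m}$ for some $k$ in a fixed nonrandom set of at most $J$ integers $k\ge m$.

The proof is in Section 4. To obtain a.s. statements under (A2), fix $\epsilon>0$ and let $m_j$ be the first $n$ with $v_n\le(1+\epsilon)^{-j}$. For $m_j\le n<m_{j+1}$ we have $v_{m_j}\le(1+\epsilon)v_n$ and $\ell_n\sim\log j$. Also $h_{m_j}^*\log j\to0$. Apply the theorem with $m=m_j$ and $t=2\log j$, and use the Borel–Cantelli lemma for a sequence of $\eta$ tending to zero. With $\mathcal U_n=\mathcal R_n\cup\{b:|b|_n\le K\sqrt{\ell_n}\}$, we get a.s.

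$$\sup_{b\in\mathcal U_n}\sum_i|w_{ni}x_i'b|=O(\omega_n),\qquad \sup_{b\in\mathcal U_n}\|\Delta_n(\cdot,b)\|_\infty=o(\omega_n),\tag{3.1}$$

$$\{W_n/\omega_n\}\text{ is relatively compact, with limit points in }\mathbb D_0.\tag{3.2}$$

**THEOREM 3.2.** Assume (B1) and (B2), and use contrast weights. Let $R_n$ be the supremum of

$$|a'b-\Lambda_\psi(W_n)|+\|W_n(\cdot,b)-W_n-(a'b)f\|_\infty$$

over all $\psi\in\Psi_g$ and all $\psi$-roots $b$ at time $n$.

(i) Under (A1), $v_m^{-1/2}\sup_{n\ge m}R_n\to0$ in probability.

(ii) Under (A2), a.s. $R_n=o(\omega_n)$, and $\{W_n/\omega_n\}$ is relatively compact with cluster set $\mathcal K$. Hence, for an M-estimator with score $\psi\in\Psi_g$, the residual process $W_n(\cdot,\hat\beta_n-\beta)/\omega_n$ has cluster set $\{V+\Lambda_\psi(V)f:V\in\mathcal K\}$.

*Proof.* Let superscripts $\pm$ refer to the weights $d_n^\pm$. By (2.3),

$$\sum_id_{ni}^\pm\psi(r_i-)=-\int W_n^\pm d\psi-\gamma(\psi)\sum_id_{ni}^\pm x_i'b-\int\Delta_n^\pm(\cdot,b)\,d\psi.$$

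The same holds for $\psi(r_i+)$, with left limits in the integrands. The errors are a.s. distinct, so the jumps of $W_n^\pm$ are at most $\sqrt{h_nv_n}$. The sum $\sum d_{ni}^\pm\psi_i$ lies between these two expressions. Since $\sum d_{ni}\psi_i=0$ and $\sum d_{ni}x_i'b=a'b$, subtraction gives

$$R_n\le C\sup_{b\in\mathcal R_n}\big(\|\Delta_n^+(\cdot,b)\|_\infty+\|\Delta_n^-(\cdot,b)\|_\infty\big)+C\sqrt{h_nv_n}.$$

Part (i) follows from Theorem 3.1 by taking $t$ large, then $\eta$ small, then $m$ large. By (3.1) and (3.2), only the cluster set in (ii) remains.

Let $\chi$ be a step function with finitely many jumps, with mean 0 and variance 1 under $F$. We claim that

$$\limsup_n\ \omega_n^{-1}\sum_id_{ni}\chi(e_i)=1\quad\text{a.s.}\tag{3.3}$$

The sum equals $-\int W_nd\chi$ a.s. For $m_j\le n<m_{j+1}$, Theorem 3.1(b) approximates it by one of $J$ such sums, each of variance at most $v_{m_j}$. By Bernstein's inequality and (A2), each of these exceeds $(1+\epsilon)(2v_{m_j}\log j)^{1/2}$ with probability at most $j^{-1-\epsilon}$ for large $j$. Letting $\eta,\epsilon\to0$ gives the upper bound.

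For the lower bound, let $n_j$ be the first $n$ with $v_n\le4^{-j}$, and put $c_j=d_{n_j}/\sqrt{v_{n_j}}$. After discarding finitely many indices, $0\le\langle c_j,c_l\rangle\le\sqrt2\,2^{-|j-l|}$. Hence $\sum_j\langle c_j,z\rangle^2\le5\|z\|^2$ for every $z$. For $j>l$, the restriction of $c_j$ to $i\le n_l$ lies in the $p$-dimensional space $\{(x_i'b)_{i\le n_l}\}$. Summing over an orthonormal basis of that space gives

$$\sum_{j>l}\sum_{i\le n_l}c_{ji}^2\le5p.$$

We can therefore choose a subsequence with gaps at most $\lceil5p/\epsilon^2\rceil$ in which consecutive indices $l<j$ satisfy $\sum_{i\le n_l}c_{ji}^2\le\epsilon^2$.

Along this subsequence, Hoeffding's inequality gives $|\sum_{i\le n_l}c_{ji}\chi(e_i)|\le2\epsilon\|\chi\|_\infty\sqrt{\log j}$ eventually. The sums over $n_l<i\le n_j$ are independent, with variances at least $1-\epsilon^2$. Kolmogorov's lower bound [18, Theorem 5.2.2] states that a standardized sum of independent centered variables bounded by $M$ exceeds $x$ with probability at least $\exp\{-(1+o(1))x^2/2\}$, as $x\to\infty$ and $xM\to0$. So each of these sums exceeds $(1-\epsilon)\sqrt{2\log j}$ with probability at least $1/j$ for large $j$. The second Borel–Cantelli lemma completes the proof of (3.3).

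The rest is Finkelstein's argument. Apply (3.3) to all standardized rational step functions. Every limit point $V$ then satisfies $\sum(\Delta V)^2/\Delta F\le1$ over rational partitions of the line, so $V\in\mathcal K$. For each such $\chi$ some limit point has $-\int Vd\chi=1$, which forces $V=V_\chi$. These $V_\chi$ are uniformly dense in $\mathcal K$, because the unit sphere of an infinite-dimensional Hilbert space is weakly dense in its ball. □

As an example, let $x_{i1}\equiv1$ and $\iota=(1,0,\dots,0)'$, and let $\hat\beta_n(q)$ be a regression quantile [11]. Then $\hat\beta_n(q)-\beta-F^{-1}(q)\iota$ is a root for the score $q-I(y<F^{-1}(q))$. Under (A2), (B1) and (B2), the process

$$q\mapsto\omega_n^{-1}f(F^{-1}(q))\,a'\big(\hat\beta_n(q)-\beta-F^{-1}(q)\iota\big)$$

is therefore a.s. relatively compact on each compact subinterval of $(0,1)$, with cluster set $\{V\circ F^{-1}:V\in\mathcal K\}$.

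We turn to the question raised in [16]. For nonnegative weights put

$$A_n=\sum_iw_{ni},\qquad H_n(y,b)=A_n^{-1}\sum_iw_{ni}I(e_i-x_i'b\le y),$$

$$T_n(b)=A_n[T(H_n(\cdot,b))-T(F)].$$

**THEOREM 3.3.** Assume (A2), (B1) and (B2). Let the weight system be nonnegative with $\liminf\|w_n\|^2/v_n>0$, and let $T$ be Hadamard differentiable at $F$. Then

$$\sup_{b\in\mathcal U_n}\Big|T_n(b)-T'(W_n)-T'(f)\sum_iw_{ni}x_i'b\Big|=o(\omega_n)\quad\text{a.s.}\tag{3.4}$$

*Proof.* Since $A_n\ge\|w_n\|^2/\sqrt{h_nv_n}$, we have $\epsilon_n:=\omega_n/A_n\to0$. Also $H_n(\cdot,b)=F+\epsilon_nW_n(\cdot,b)/\omega_n$. Fix an outcome satisfying (3.1) and (3.2), and take any $b_n\in\mathcal U_n$. Every subsequence has a further subsequence along which $W_n(\cdot,b_n)/\omega_n$ converges to an element of $\mathbb D_0$. Differentiability gives $T_n(b_n)-T'(W_n(\cdot,b_n))=o(\omega_n)$. Now use (3.1). □

Equal weights give a result for the ordinary residual d.f. $\hat F_n$. If $h_n\log\log n\to0$ and $T'(f)=0$, then $T(\hat F_n)$ differs from its value at the empirical d.f. of the true errors by $o((n^{-1}\log\log n)^{1/2})$ a.s.

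Signed weights are handled by splitting, as in [16].

**COROLLARY 3.4.** Assume (A2), (B1) and (B2), and let $T$ be Hadamard differentiable at $F$. Suppose that each of $d_n^\pm$ either vanishes for all large $n$ or satisfies $\liminf\|d_n^\pm\|^2/v_n>0$. Put $T_n=T_n^+-T_n^-$, a vanishing part contributing zero. Then

$$\sup_{b\in\mathcal U_n}|T_n(b)-T'(W_n)-T'(f)a'b|=o(\omega_n)\quad\text{a.s.}$$

For an M-estimator with score $\psi\in\Psi_g$, the cluster set of $T_n(\hat\beta_n-\beta)/\omega_n$ is a.s. $[-\sigma_T,\sigma_T]$, where

$$\sigma_T^2=\operatorname{Var}\{\mathrm{IC}(e_1)+T'(f)\psi(e_1)/\gamma(\psi)\}.$$

*Proof.* Subtract the two instances of (3.4). By Theorem 3.2, the cluster set is the image of $\mathcal K$ under $T'+T'(f)\Lambda_\psi$. □

The next theorem allows random scores. It covers, for example, studentization by an a.s. convergent estimate of scale.

**THEOREM 3.5.** Assume (B1) and (B2). Let $\psi$ be a nonconstant score with $\int\psi\,dF=0$, and put $\sigma^2=\int\psi^2dF/\gamma(\psi)^2$. Let $\hat\psi_n$ be random scores which a.s. converge to $\psi$ at its continuity points. Let $\hat\beta_n-\beta$ be a $\hat\psi_n$-root at time $n$. Suppose either that $\int\hat\psi_ndF=0$ for all $n$, or that $x_{i1}\equiv1$ and $a_1=0$.

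(i) Let $n(s)$ be the first $n\ge m$ with $v_n\le sv_m$. Under (A1), the process $a'(\hat\beta_{n(s)}-\beta)/(\sigma\sqrt{v_m})$, $0<s\le1$, converges weakly in the uniform norm to standard Brownian motion as $m\to\infty$.

(ii) Under (A2), (1.4) holds and $a'(\hat\beta_n-\beta)/\omega_n$ has cluster set $[-\sigma,\sigma]$ a.s. Moreover, for $x>0$ and $\Phi$ the standard normal d.f.,

$$P\Big\{|a'(\hat\beta_n-\beta)|<\sigma\sqrt{v_n\big(x^2+\log(v_m/v_n)\big)}\ \text{ for all }n\ge m\Big\}\to2\Phi(x)-1-2x\Phi'(x).\tag{3.5}$$

*Proof.* The continuous monotone functions $s\mapsto\int\hat\psi_n(y+s)\,dF(y)$ converge to a strictly increasing function that vanishes at 0. So a translation tending to zero centers $\hat\psi_n$. In the second case this translation changes only the intercept, which $a$ ignores. We may thus assume that $\hat\psi_n$ is centered.

The measures $d\hat\psi_n$ have bounded masses and converge vaguely to $d\psi$. Hence $\gamma(\hat\psi_n)\to\gamma(\psi)$, and eventually $\hat\psi_n\in\Psi_g$ with $g=\gamma(\psi)/2$. The functionals $\Lambda_{\hat\psi_n}$ then have norm at most $2/g$, and they converge to $\Lambda_\psi$ uniformly on compact subsets of $\mathbb D_0$. Put

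$$L_n=\Lambda_\psi(W_n)=\gamma(\psi)^{-1}\sum_id_{ni}\psi(e_i)\quad\text{a.s.}$$

By Theorems 3.1(b) and 3.2, $a'(\hat\beta_n-\beta)-L_n$ is $o_P(\sqrt{v_m})$ uniformly in $n\ge m$ under (A1), and is $o(\omega_n)$ a.s. under (A2). Since $\Lambda_\psi(\mathcal K)=[-\sigma,\sigma]$, the LIL follows.

For (i), note that $\operatorname{Cov}(L_k,L_n)=\sigma^2v_n$ for $k\le n$, and that $v_{n(s)}/v_m\to s$ uniformly. Lindeberg's theorem gives the finite-dimensional limits. By Hoeffding's inequality, $L_n-L_k$ is subgaussian with variance factor $C(v_k-v_n)$. Dudley's entropy bound [19, Corollary 2.2.8] then gives asymptotic equicontinuity.

For (3.5), put $k_j=n(2^{-j})$. By (A2), $\sup_{j\ge2}h^*_{k_j}\log j\to0$ as $m\to\infty$. Apply Theorem 3.1(a) at $k_j$ with $t=2\log j$. Outside probability $\sum_{j\ge j_0}j^{-2}$, it gives $|a'b|\le C\sqrt{v_n\log j}$ for $b\in\mathcal R_n$, $k_j\le n<k_{j+1}$ and $j\ge j_0$. For large $j_0$ this is below the boundary in (3.5).

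On the remaining range use the uniform approximation by $L_n$ and its Brownian limit, and then let $j_0\to\infty$. By time inversion, the limiting crossing probability is

$$P\{B(s)^2\ge s(x^2+\log s)\text{ for some }s\ge1\},$$

where $B$ is Brownian motion. This equals $2[1-\Phi(x)+x\Phi'(x)]$ by Robbins and Siegmund [17]. □

Now let $x_{i1}\equiv1$. Let $\varphi:[0,1]\to[-1,1]$ be nondecreasing and nonconstant on $(0,1)$, with integral zero. Jaeckel's R-estimator [7] is $\beta+b$, where $b$ minimizes

$$D_n(b)=\sum_{i\le n}\Big(n\int_{(i-1)/n}^{i/n}\varphi\Big)r_{(i)}(b)$$

and the $r_{(i)}(b)$ are the ordered residuals. The function $D_n$ does not depend on $b_1$.

**COROLLARY 3.6.** Assume (B1) and (B2), and let $a_1=0$. Statements (i) and (ii) of Theorem 3.5 hold for the R-estimator, with $\psi=\varphi\circ F$.

*Proof.* Let $F_{n,b}$ be the empirical d.f. of the residuals, and let $\pi_n(b)$ be its Lévy distance from $F$. The function $D_n$ is a maximum of affine functions over permutations of the rank scores. Its subgradients are therefore of the form $-\sum x_i\psi_i$, with $\varphi(F_{n,b}(r_i-))\le\psi_i\le\varphi(F_{n,b}(r_i))$. Thus a minimizer is a root for the score $\varphi\circ F_{n,b}$.

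Put $\psi^0=F-\frac12$, and fix the free coordinate $b_1$ by

$$\int\psi^0\,dF_{n,b}=0.\tag{3.6}$$

By Theorem 3.5 it suffices to show, under (A1), that a.s. $\pi_n\to0$ uniformly over these normalized minimizers.

Take $g=\frac12\min\{\gamma(\psi),\gamma(\psi^0)\}$. Apply Theorem 3.1(a) with weights $1/n$, letting $m\to\infty$ and then $t\to\infty$. This gives $\sup_{b\in\mathcal R_n}n^{-1}\sum|x_i'b|\to0$ a.s. By the Glivenko–Cantelli theorem,

$$\sup_{b\in\mathcal R_n}\pi_n(b)\to0\quad\text{a.s.}\tag{3.7}$$

Let $Q_n(b)=\sum\rho^0(e_i-x_i'b)$, where $\rho^0$ has derivative $\psi^0$. It is strictly convex and coercive. For $0\le q<1$ the minimizer $b(q)$ of $qD_n+(1-q)Q_n$ is unique, is continuous in $q$, and satisfies (3.6). For any minimizer $b^*$ of $D_n$ we have $Q_n(b(q))\le Q_n(b^*)$. Hence the path is bounded, and it accumulates at a normalized minimizer as $q\to1$. The normalized minimizers form a continuous image of a convex set. Together with the path they form a connected set $\mathcal P_n$. Each $b\in\mathcal P_n$ is a root for $q\,\varphi\circ F_{n,b}+(1-q)\psi^0$ for some $q\in[0,1]$.

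There is $\delta>0$ such that this score has a translate in $\Psi_g$ whenever $\pi_n(b)\le\delta$. This follows from the first two paragraphs of the preceding proof, applied along subsequences on which $q$ converges. So if $b\in\mathcal P_n$ and $\pi_n(b)\le\delta$, then $b+s\iota\in\mathcal R_n$ for some $s$. By (3.6) and (3.7), $E\psi^0(e_1+s)=o(1)$ uniformly. Hence $s=o(1)$, and $\pi_n(b)\le\epsilon_n$ for a sequence $\epsilon_n\to0$.

The continuous function $\pi_n$ therefore takes no value in $(\epsilon_n,\delta]$ on $\mathcal P_n$. Since $b(0)\in\mathcal R_n$, connectedness gives $\pi_n\le\epsilon_n$ on all of $\mathcal P_n$ for large $n$. □

Finally, although the scores are bounded, (B2) cannot be omitted.

**THEOREM 3.7.** Suppose that (B1) holds and (B2) fails, and let $\psi\in\Psi_g$. There is a design in $R^2$ such that, for $a=(1,0)'$, we have $v_n\to0$ and $h_n=O(v_n)$, so that (A2) holds, while every M-estimator with score $\psi$ satisfies

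$$\limsup_n|a'(\hat\beta_n-\beta)|=\infty\quad\text{a.s.}$$

## 4. PROOF OF THEOREM 3.1

Conditions (B1) and (B2) are in force. Constants $C,c>0$ depend only on $p,F,g,K$. Put

$$\zeta_i(y,b)=I(e_i\le y+x_i'b)-F(y+x_i'b),\qquad Z(z)=\sum_\pm\ \sup_{n,y,b}\Big|\sum_{i\le n}z_i^\pm\zeta_i(y,b)\Big|.$$

These suprema may be restricted to rational arguments. The first lemma uses standard empirical process bounds.

**LEMMA 4.1.** Let $x\ge1$.

(a) For $z\in\ell^2$, $P\{Z(z)>C\|z\|\sqrt x\}\le e^{-x}$.

(b) For each $\eta>0$ there is $\delta=\delta(p,\eta)>0$ with the following property. Let $z$ have finite support, $\|z\|\le1$ and $x\max z_i^2\le\delta$. Then with probability at least $1-e^{-x}$,

$$\Big|\sum_iz_i[\zeta_i(y,b)-\zeta_i(\tilde y,\tilde b)]\Big|\le\eta\sqrt x$$

for all pairs with $\sum z_i^2|F(y+x_i'b)-F(\tilde y+x_i'\tilde b)|\le\delta$.

*Proof.* Each indicator involved is that of a Boolean combination of two half-spaces, evaluated at $(i,x_i,e_i)$. These sets form a VC class. Its $L^2$ covering numbers under any probability measure are at most $(C/\epsilon)^C$ [19, Theorem 2.6.4]. Use the measure with masses $z_i^2/\|z\|^2$. Symmetrization and Dudley's bound give $EZ(z)\le C\|z\|$. Changing $e_i$ changes $Z(z)$ by at most $|z_i|$, so the bounded differences inequality gives (a).

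Let $Z^*$ be the supremum in (b). Let $\hat\sigma^2$ be the supremum, over the same pairs, of

$$\sum_iz_i^2|I(e_i\le y+x_i'b)-I(e_i\le\tilde y+x_i'\tilde b)|.$$

The preceding expectation bound, with weights $z_i^2$, gives $E\hat\sigma^2\le\delta+C(\sum z_i^4)^{1/2}\le C\sqrt\delta$. Dudley's integral up to $\hat\sigma$ gives $EZ^*\le CE\hat\sigma^{1/2}\le C\delta^{1/8}$.

For independent centered summands bounded by $M$, whose sums have variance at most $s^2$, the Klein–Rio inequality [10] gives

$$P\{Z^*>2EZ^*+C(s\sqrt x+Mx)\}\le e^{-x}.$$

Here $s^2=\delta$ and $M=2\sqrt{\delta/x}$, which proves (b). □

The next lemma is the usual dyadic chaining. Its point is that only times up to $n$ are used to represent $w_n$.

**LEMMA 4.2.** For $n\ge m$ let $w_n$ be supported in $[1,n]$, with $\|w_n\|\le s$ and $\|w_n-w_k\|^2\le|\mu_n-\mu_k|$, where $\mu_n\in[0,s^2]$ is nondecreasing. There are sets $\mathcal D_\nu$, $\nu\ge0$, of at most $2^{\nu+1}$ pairs $(k,z)$ each, with $k\ge m$, $z$ supported in $[1,k]$ and $\|z\|\le s2^{(1-\nu)/2}$, such that the following holds. For each $n$ there are $(k_\nu,z^\nu)\in\mathcal D_\nu$ with

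$$k_\nu\le n,\qquad z^0+\dots+z^\nu=w_{k_\nu},\qquad w_{k_\nu}=w_n\text{ for large }\nu.$$

*Proof.* Let $k_\nu$ be the first $k\ge m$ with $\lfloor2^\nu\mu_k/s^2\rfloor=\lfloor2^\nu\mu_n/s^2\rfloor$. It takes at most $2^\nu+1$ values and determines $k_{\nu-1}\le k_\nu$. Put $z^0=w_{k_0}$ and $z^\nu=w_{k_\nu}-w_{k_{\nu-1}}$. For large $\nu$, $\mu_{k_\nu}=\mu_n$. □

We measure fitted values by Huber's function, $\Gamma(s)=s^2$ for $|s|\le1$ and $\Gamma(s)=2|s|-1$ otherwise. Write

$$G_{k,N}(b)=\sum_{k<i\le N}\Gamma(x_i'b),\qquad G_k=G_{0,k}.$$

These functions are even and convex, and their square roots are subadditive. If $M=\max_{i\le k}|x_i'b|$, then $M^2\le h_k|b|_k^2$ and $|b|_k^2\le\max(1,M)G_k(b)$. Hence

$$M\le\max\{1,h_kG_k(b)\},\qquad |b|_k^2\le G_k(b)\max\{1,h_kG_k(b)\}.\tag{4.1}$$

The following lemma is the key geometric step. From a list of bounded length, it selects a test direction which imitates $b$ up to some time and almost vanishes afterwards. The stopping argument is the energy increment device of combinatorial regularity lemmas.

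**LEMMA 4.3.** Let $0<\epsilon<1$. There is $J_0=J_0(p,\epsilon)$ such that, for every sample size $k_0$ and every $\tau>0$, there is a list of at most $J_0$ triples $(k,N,u)$ with

$$k_0\le k\le N\le\infty,\qquad G_k(u)\le2\tau,\qquad G_{k,N}(u)\le\epsilon\tau,$$

and with the following property. If $n\ge k_0$, and $G_k(b)\le2\tau$ for every first entry $k\le n$ in the list, then some triple has $k\le n\le N$ and $G_k(b-u)\le\epsilon\tau$.

*Proof.* The set $\{G_k\le2\tau\}$ is the unit ball of a norm. It is a union of at most $(1+8/\epsilon)^p$ compact cells of diameter at most $\epsilon/2$ in that norm. By convexity, $G_k(b-u)\le\epsilon\tau$ when $b$ and $u$ lie in the same cell.

For each cell let $N\le\infty$ be the largest time for which some $u$ in the cell satisfies $G_{k,N}(u)\le\epsilon\tau$. If there are arbitrarily large such times, compactness provides a $u$ for $N=\infty$. List one such triple $(k,N,u)$. If $N<\infty$, repeat the construction at time $N+1$. Start at $k_0$ and carry out generations $0,\dots,\lceil2/\epsilon\rceil$.

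Given $b$ and $n$, take a cell containing $b$ at time $k_0$. If $n\le N$, we are done. Otherwise $N+1\le n$, and maximality gives $G_{k_0,N+1}(b)>\epsilon\tau$. Continue from $N+1$. Each move increases $G_k(b)$ by more than $\epsilon\tau$, while $G_k(b)\le2\tau$ at each time visited. So the procedure stops before reaching the last generation. □

For $\psi\in\Psi_g$ let $\lambda(s)=-E\psi(e_1-s)$. There are $c_1\in(0,1]$ and $L_0\ge1$, depending only on $F$ and $g$, such that

$$s\lambda(s)\ge c_1\Gamma(s),\qquad |\lambda(s)-\lambda(\tilde s)|\le C\min(|s-\tilde s|,1),\qquad \pm\psi(\pm L_0)\ge c_1.\tag{4.2}$$

Indeed $|\lambda|\le1$, and $\lambda'(s)=\int f(y+s)\,d\psi(y)$ lies in $[0,2\|f\|_\infty]$. By uniform continuity, $\lambda'\ge g/2$ on some fixed interval $[-s_0,s_0]$. The last assertion follows from

$$gs_0/2\le E\psi(e_1+s_0)\le\psi(L_0)+2P(e_1+s_0>L_0)$$

and its mirror image. Only (B1) is used here.

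Applying (2.3) to $z^+$ and $z^-$ also gives

$$\Big|\sum_{i\le n}z_i[\psi_i+\lambda(x_i'b)]\Big|\le2Z(z)\tag{4.3}$$

for all $n$, all $b$, all $\psi\in\Psi_g$ and all $\psi_i\in[\psi(r_i-),\psi(r_i+)]$.

**PROPOSITION 4.4.** There is $K_0=K_0(p,F,g)$ with the following property. Let $t\ge1$, $\tau_0\ge K_0t$ and $h_m^*\tau_0\le1$, and put $\tau_l=2^{l/4}\tau_0$. For each $l\ge0$ let $\mathcal T_l$ be a nonrandom set of at most $2^{l+1}$ integers $k\ge m$. Then with probability at least $1-e^{-t}/2$,

$$G_k(b)\le\tau_l\quad\text{whenever }k\in\mathcal T_l,\ k\le n,\ b\in\mathcal R_n.\tag{4.4}$$

*Proof.* We shall choose $L\ge4L_0$ large, then $\epsilon\le1/16$ small, and finally $K_0$ large.

*Step 1: enlarging the sets.* Proceed through $l=0,1,\dots$. For each $k_0$ in the current $\mathcal T_l$, form the list of Lemma 4.3 with $\tau=\tau_l$. Call its members triples of level $l$. For each triple $(k,N,u)$ put

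$$u_i=x_i'u,\qquad z_i=u_iI(k<i\le N,\ |u_i|\le1).$$

Then $\|z\|^2\le\epsilon\tau_l$. Apply Lemma 4.2 to the truncations of $z$ at times $n\ge k$, with $s^2=\epsilon\tau_l$. Add the times occurring in $\mathcal D_\nu$ to $\mathcal T_{l+1+\nu}$. In particular, $k$ itself is added to $\mathcal T_{l+1}$.

The final cardinalities $n_l$ satisfy

$$n_l\le2^{l+1}+J_0\sum_{j<l}2^{l-j}n_j,$$

so $n_l\le2(2+2J_0)^l$. We prove (4.4) for these enlarged sets.

*Step 2: the exceptional event.* For a triple of level $l$, write $\tau=\tau_l$ and

$$\bar u_i=u_iI(i\le k,\ |u_i|\le L),\qquad V=\sum_{i\le k}|u_i|\,I(|u_i|>L,\ |e_i|>|u_i|/4).$$

We require

$$Z(\bar u)\le\sqrt\epsilon\,\tau,\qquad Z(z)\le\sqrt\epsilon\,\tau,\qquad V\le c_1\tau/16.\tag{4.5}$$

Since $\|\bar u\|^2\le2L\tau$, Lemma 4.1(a) shows that each of the first two requirements fails with probability at most $e^{-c\epsilon\tau/L}$, once $K_0$ is large.

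By (4.1), $|u_i|\le M:=2\cdot2^{l/4}$ for $i\le k$. If $M\le L$, then $V=0$. Otherwise put $\kappa=\alpha\log M/(2M)$. Since $(\log s)/s$ decreases for $s\ge L$, we have $e^{\kappa|u_i|}\le|u_i|^{\alpha/2}$ whenever $L<|u_i|\le M$. By (B2),

$$\log Ee^{\kappa V}\le\sum_{i\le k,\ |u_i|>L}P(|e_1|>|u_i|/4)\,\kappa|u_i|e^{\kappa|u_i|}\le CL^{-\alpha/2}\kappa\tau.$$

Fix $L$ so that the right side is at most $c_1\kappa\tau/32$. Since $\kappa\tau=(\alpha/4)\tau_0\log M$, Markov's inequality gives

$$P(V>c_1\tau/16)\le e^{-c(l+1)\tau_0}.$$

Thus, once $L$ and $\epsilon$ are fixed, (4.5) fails for some triple with probability at most

$$\sum_{l\ge0}6J_0(2+2J_0)^le^{-c(l+1)\tau_0}.$$

This is at most $e^{-t}/2$ for large $K_0$. From now on assume (4.5) for all triples.

*Step 3: the deepest violation.* Suppose that $b\in\mathcal R_n$ violates (4.4). Since $G_k(b)\le G_n(b)$ for $k\le n$ and $\tau_l\to\infty$, there is a largest level $l$ at which it does so. Put $\tau=\tau_l$, and choose $k_0\in\mathcal T_l$ with $k_0\le n$ and $G_{k_0}(b)>\tau$.

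All constraints of higher level hold for $b$, and $\tau_{l+1}\le2\tau$. Lemma 4.3 therefore gives a triple of level $l$ with

$$k_0\le k\le n\le N,\qquad G_k(b-u)\le\epsilon\tau.$$

In particular $G_k(u)\ge(1-\sqrt\epsilon)^2\tau\ge\tau/2$. Write $s_i=x_i'b$. By (2.2), $\sum_{i\le n}u_i\psi_i=0$. We split this sum into three parts.

First take $i\le k$ with $|u_i|\le L$. Use (4.2), (4.3), (4.5), the Cauchy–Schwarz inequality and $\min(|s|,1)^2\le\Gamma(s)$. They give

$$-\sum_i\bar u_i\psi_i\ge\sum_i\bar u_i\lambda(u_i)-C\|\bar u\|G_k(b-u)^{1/2}-2\sqrt\epsilon\,\tau\ge c_1\sum_i\Gamma(\bar u_i)-C\sqrt{L\epsilon}\,\tau.$$

Next take $i\le k$ with $|u_i|>L$. If both $|e_i|$ and $|s_i-u_i|$ are at most $|u_i|/4$, then $e_i-s_i$ has the sign of $-u_i$ and modulus greater than $L_0$. In that case $-u_i\psi_i\ge c_1|u_i|\ge c_1\Gamma(u_i)/2$. For the other such indices, $-u_i\psi_i\ge c_1\Gamma(u_i)/2-2|u_i|$, and their $|u_i|$ sum to at most $V+4G_k(b-u)$. Combining the two parts,

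$$-\sum_{i\le k}u_i\psi_i\ge\frac{c_1}2G_k(u)-2V-C\sqrt{L\epsilon}\,\tau\ge\Big(\frac{c_1}8-C\sqrt{L\epsilon}\Big)\tau.\tag{4.6}$$

Finally take $k<i\le n$. The terms with $|u_i|>1$ contribute at most $G_{k,N}(u)\le\epsilon\tau$ in modulus. For the others, use (4.3), the expansion from Step 1 and the constraints of higher level:

$$\Big|\sum_{i\le n}z_i\psi_i\Big|\le2Z(z)+C\sum_\nu\|z^\nu\|\,G_{k_\nu}(b)^{1/2}\le2\sqrt\epsilon\,\tau+C\sum_\nu2^{-\nu/2}\sqrt{\epsilon\tau\,\tau_{l+1+\nu}}\le C\sqrt\epsilon\,\tau.\tag{4.7}$$

The constants in (4.6) and (4.7) do not depend on $\epsilon$. For small $\epsilon$ we obtain $\sum_{i\le n}u_i\psi_i<0$, a contradiction. □

*Proof of Theorem 3.1.* Put $\tau_0=\max(K_0,K^2)t$, and require $\theta\le1/\max(K_0,K^2)$. Apply Lemma 4.2 to the weight system, with $s^2=v_m$ and $\mu_n=v_m-v_n$. Apply Proposition 4.4 with $\mathcal T_\nu$ equal to the set of times in $\mathcal D_\nu$.

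On the event (4.4), inequality (4.1) shows that every $b$ considered in part (a) satisfies

$$|b|_k\le2^{\nu/4}\sqrt{\tau_0},\qquad \sum_i|z_ix_i'b|\le C2^{-\nu/4}\sqrt{tv_m}\tag{4.8}$$

for all $(k,z)\in\mathcal D_\nu$ with $k\le n$. Summing over the expansion of $w_n$ gives the first inequality in (a).

Use Lemma 4.1(a) with $x=t+2\nu+3$. Outside probability $e^{-t}/4$,

$$Z(z)\le C2^{-\nu/4}\sqrt{tv_m}\quad\text{for all }\nu\text{ and all }(k,z)\in\mathcal D_\nu.\tag{4.9}$$

Both $W_n$ and $\Delta_n$ are linear in the weights. A vector $z$ contributes to $\Delta_n$ the amount

$$\sum_iz_i[\zeta_i(y,b)-\zeta_i(y,0)]+\sum_iz_i[F(y+x_i'b)-F(y)-f(y)x_i'b].\tag{4.10}$$

By (4.8) and (4.9), we can fix $\nu_0=\nu_0(\eta)$ so that the terms with $\nu>\nu_0$ contribute at most $(\eta/2)\sqrt{tv_m}$ to each of $W_n$ and $\Delta_n$.

The other terms add up to $w_k$, where $k=k_{\nu_0}\le n$ takes at most $J=2^{\nu_0+1}$ values. By (4.8),

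$$\max_{i\le k}|x_i'b|\le\sqrt{h_k}\,|b|_k\le C2^{\nu_0/4}\sqrt\theta.\tag{4.11}$$

For small $\theta$, uniform continuity of $f$ bounds the second sum in (4.10), with $z=w_k$, by $(\eta/4)\sqrt{tv_m}$.

For the first sum, apply Lemma 4.1(b) to each $w_k/\sqrt{v_m}$, with $x=(\nu_0+4)t$ and tolerance $\eta/(4\sqrt{\nu_0+4})$. Its hypotheses hold for small $\theta$, by (2.1) and (4.11). Outside total probability $e^{-t}/4$, the first sum is at most $(\eta/4)\sqrt{tv_m}$. This proves (a).

The same application, with $b=\tilde b=0$, shows that $W_k/\sqrt{tv_m}$ oscillates by at most $\eta/4$ when $F(y)$ varies by at most $\delta$. By (4.9) this function is bounded by $C$. It is therefore within $\eta/2$ of an interpolant that is bounded by $C$, vanishes at $\pm\infty$, and is piecewise linear in $F(y)$ on a fixed grid. These interpolants form a compact set $\mathcal C\subset\mathbb D_0$, and (b) follows. □

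## 5. PROOF OF THEOREM 3.7

By reflection, assume that $e_1^+$ has no finite moment of positive order. Take $c_1$ and $L_0$ from (4.2), and fix an integer $q$ with $2^{1-q}\le c_1/2$. For each $j$, the quantity $M\,P(e_1>3M)^{qj}$ is unbounded as $M$ runs through the powers of 2. We can thus choose $M_j=2^{\kappa_j}>L_0$, with $\kappa_j\ge q$, such that

$$N_j:=\lceil j/P(e_1>3M_j)^{qj}\rceil\le M_j/j^6.$$

*The design.* Divide the levels $s=1,2,\dots$ into consecutive finite stages. At each level $s$ of stage $j$, place a *group* of $j$ rows $(0,2^s)$. At $N_j$ of these levels, follow the group by a *block* of $M_j$ rows $(\delta_j,2^s)$, where $\delta_j=(N_jM_j)^{-1/2}$. After each block leave more than $\kappa_j$ levels of the same stage without a block. The gap before each block is specified below.

Each stage contributes 1 to $\sum x_{i1}^2$. We have

$$(\delta_jb_1+2^sb_2)^2\ge\delta_j^2b_1^2/2-4^sb_2^2,\qquad M_j4^s\le4^{s+\kappa_j}/2.$$

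So, for $n$ in stage $j\ge2$,

$$|b|_n^2\ge\frac{j-1}2\,b_1^2+\frac{b_2^2}2\sum_{\text{group rows }i\le n}x_{i2}^2.$$

The last complete group has at least $j-1$ rows, and its second coordinate is at least half the largest so far. Hence $1/j\le v_n\le2/(j-1)$ and $h_n\le10/(j-1)$.

*Effect on the second coordinate.* Say that a block at level $s$ of stage $j$ is *hit* if all errors in the groups of levels $s+\kappa_j-q+1,\dots,s+\kappa_j$ exceed $3M_j$. Hits are independent. Some block of stage $j$ is hit with probability at least $1-e^{-j}$.

Suppose this block is hit, and let $E^*$ be the largest of those errors. Let $b$ be a root at the end of group $s+\kappa_j$. Divide the second coordinate of (2.2) by $2^s$. The total weights are then as follows:

- the last group has weight $jM_j$;
- the groups before the last $q$ have weight at most $c_1jM_j/2$;
- the present block has weight $M_j$;
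- the earlier blocks have weight at most 1, if the preceding gap is long enough.

For $j\ge6/c_1$, the residuals in the last $q$ groups can therefore neither all exceed $L_0$ nor all lie below $-L_0$. It follows that

$$2<2^sb_2\le E^*+L_0.\tag{5.1}$$

The law of $E^*$ given a hit does not depend on $s$. Lengthen the preceding gap so that, with conditional probability at least $1-1/j$, we have $2^{-s}x_{i2}(E^*+L_0)\le x_{i1}$ for every row of every earlier block.

*Effect on the first coordinate.* Suppose that this event occurs and that $|b_1|\le j$. On the earlier blocks, $|x_i'b|\le(j+1)x_{i1}$. Their contribution to the first coordinate of (2.2) is at most, in modulus,

$$U=\Big|\sum x_{i1}\psi(e_i)\Big|+\sum x_{i1}\big[\psi(e_i+(j+2)x_{i1})-\psi(e_i-(j+2)x_{i1})\big],$$

the sums being over those blocks. By (4.2), $EU\le Cj^2$.

On the present block, (5.1) gives $x_i'b>2-j\delta_j\ge1$, so $\psi_i\le\psi(e_i-1)$. By Chebyshev's inequality, outside probability $O(1/M_j)$ its contribution is at most

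$$-\delta_jM_j\lambda(1)/2\le-j^3\lambda(1)/2.$$

Also $U<j^3\lambda(1)/2$ outside probability $O(1/j)$. When both bounds hold, (2.2) is impossible.

These two bounds involve only block errors, while hits involve only group errors. Condition on which block is the first to be hit in stage $j$. We conclude that, with probability $1-O(1/j)$, there is a time in stage $j$ at which every root has $|b_1|>j$. These probabilities tend to one, so a.s. this occurs for infinitely many $j$. □

**Remark 1.** No choice of ellipsoids can replace Proposition 4.4. Let $k_n$ of the first $n$ rows be $(1,0)$ and the others $(0,1)$, where $k_n\to\infty$ and $k_n=o(\log\log n)$. For $a=(1,0)'$ we eventually have $v_n=h_n=1/k_n$, so (A2) holds. The classical LIL for the second coordinate gives $|\hat\beta_n-\beta|_n\ge c\sqrt{\log\log n}$ infinitely often. Ellipsoids of that radius contain points $b=(b_1,0)$ with $b_1\to\infty$. At these points $\|\Delta_n(\cdot,b)\|_\infty\ge\|f\|_\infty b_1-1\to\infty$.

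**Remark 2.** As in Kolmogorov's LIL, (A2) cannot be weakened to $h_n\ell_n=O(1)$. Take $p=a=1$ and $x_i=\exp(5i/\log(i+2))$. Then $h_n\ell_n\to10$ and

$$\|W_n\|_\infty/\omega_n\le\sum_id_{ni}/\omega_n\to1/\sqrt5.$$

But $\mathcal K$ contains an element of norm $1/2$, so Theorem 3.2(ii) fails.

**Remark 3.** The results are confined to fixed $p$, nonrandom designs and bounded monotone scores. The constants from Lemma 4.3 grow rapidly with $p$, and no attempt has been made to optimize them.
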